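# SECOND-ORDER CONDITIONS WITH ONE MULTIPLIER FOR PROBLEMS WITH A CONVEX CONSTRAINT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider twice differentiable problems in Banach spaces with a constraint $g(x)\in C$, where $C$ is closed and convex. In the classical second-order necessary conditions, the multiplier depends on a convex subset of the second-order tangent set. Assuming only directional metric subregularity, we show that one multiplier serves the whole tangent set once the curvature term is multiplied by an index of a tangent cone, provided this index is finite. The factor can be taken equal to $2$ for Lorentz cones, to $m$ for semidefinite constraints of corank $m\ge1$, and to $d+1$ when the multiplier set has dimension $d$. For each prescribed cone, the index is the least factor valid for all problems. The best factor for unions of $k$ convex subsets is also determined. Under metric subregularity and with a finite index, a related condition holds with one multiplier for all critical directions.

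**Key words.** Lagrangian, mathematical programming, metric subregularity, multiplier, projective tangent set, second-order conditions

**AMS subject classifications.** 49K27, 90C30, 90C46, 46N10, 52A40

## 1. Introduction

Let $X$ and $Z$ be Banach spaces, let $C\subset Z$ be closed and convex, and consider the problem

$$(\mathcal M)\qquad \text{minimize } f(x):\ x\in F:=g^{-1}(C),$$

with $f:X\to\mathbb R$ and $g:X\to Z$ twice differentiable. When $C$ is not polyhedral, second-order conditions contain a curvature term [6], [13]. For a multiplier $y$ and a critical direction $v$, this term is the value $\sigma(y,D)\le 0$ of the support function of a subset $D$ of the second-order tangent set $T^2$ to $C$ at $(g(x),g'(x)v)$.

The set $T^2$ need not be convex, and the usual remedy is to let the multiplier vary. Under a directional regularity condition (DMR) and a qualification condition (TR), Penot [19, Theorems 4.3 and 4.4] obtains a multiplier for each point, or each convex subcone, of his projective tangent set. The same dependence occurs in [4, Theorem 3.45], and it is singled out as a drawback in [2] and [8]. One multiplier is known to serve all of $T^2$ when this set is convex or when the multiplier is unique [4, Proposition 3.46]. In finite dimensions one can also replace $\sigma$ by a smaller function [8], [17].

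Our aim is to find out exactly how much of the curvature term one multiplier can retain. We study the inequality

$$f''(x)vv+\langle y,g''(x)vv\rangle\ \ge\ \theta\,\sigma(y,D),\tag{1}$$

which becomes stronger as $\theta\ge1$ decreases. To each closed convex cone $K$ we attach numbers $1=\nu_1(K)\le\nu_2(K)\le\dots\le\nu_\infty(K)\le\infty$. Let $T_v:=T(T(C,g(x)),g'(x)v)$. At a local solution, and under (DMR) alone, we prove that some multiplier satisfies (1) with $\theta=\nu_k(T_v)$ whenever $D$ is a union of $k$ convex sets. If $\nu_\infty(T_v)$ is finite, this factor works for $D=T^2$, and even for a larger compound tangent set (Theorem 3.4). Conversely, for every cone these factors are optimal, even under Robinson's condition (Theorem 4.1).

The case $k=1$ gives Penot's two theorems without (TR) and with a bound on the multiplier. Tangent sets are defined here by norm convergence. Example 4.1 shows that this reading of [19] is necessary.

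Section 2 shows that second-order tangent sets of convex sets are convex up to a dilation when the index is finite. Optimality conditions are derived in section 3, including one whose multiplier does not depend on the direction. Section 4 proves sharpness, and section 5 discusses related work.

## 2. Second-order tangent sets and the index of a cone

We write $K^\circ$ for the negative polar of a cone $K$, $\operatorname{co}D$ for the convex hull of $D$, and $\sigma(y,D):=\sup_{z\in D}\langle y,z\rangle$, with $\sigma(y,\emptyset)=-\infty$. For $c\in C$ we set $T(C,c):=\operatorname{cl}\mathbb R_+(C-c)$ and $N(C,c):=T(C,c)^\circ$. A set is *of type $k$* if it is a union of at most $k$ convex sets. Every set is of type $\infty$.

The following notion is a variant of the compound tangent set of [18].

**Definition 1.** Let $A:V\to Z$ be a continuous linear map on a normed space $V$, let $c\in C$, and let $v\in V$ satisfy $Av\in T(C,c)$. The set $T^2_A(C,c,v)$ consists of the $z\in Z$ for which there exist $(t_n)\to0_+$, $(u_n)\to v$ in $V$, and $(z_n)\to z$ such that

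$$c+t_nAu_n+\tfrac12t_n^2z_n\in C\quad\text{for each }n.$$

We also set $T_A:=\operatorname{cl}(T(C,c)+A(V))$.

Imposing $u_n=v$ gives the usual outer second-order tangent set $T^2(C,c,\zeta)$ for $\zeta=Av$. That set is itself a case of Definition 1: take $V=\mathbb R$, $A1=\zeta$, $v=1$, and replace $(t_n,z_n)$ by $(t_nu_n,u_n^{-2}z_n)$. In this case $T_A=T(T(C,c),\zeta)$.

The next result extends a known property of the usual set; see [6] and [19, Proposition 2.3].

**Proposition 2.1.** *The set $S:=T^2_A(C,c,v)$ is closed, and $S+T_A\subset S\subset T_A$.*

*Proof.* As an upper limit of sets, $S$ is closed. Let $z\in S$, and let $c_n\in C$ be the points given by Definition 1. Then $z_n=2t_n^{-2}(c_n-c)-2t_n^{-1}Au_n\in T_A$, so $z\in T_A$.

Let $q\ge0$, $c'\in C$ and $w\in V$. For large $n$, the convex set $C$ contains

$$c_n+\tfrac12qt_n^2(c'-c_n)=c+t_nA\big(u_n-\tfrac12t_nw\big)+\tfrac12t_n^2\big(z_n+q(c'-c_n)+Aw\big).$$

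Hence $z+q(c'-c)+Aw\in S$. The vectors $q(c'-c)+Aw$ are dense in $T_A$, and the result follows. □

**Definition 2.** Let $K\subset Z$ be a closed convex cone. A *$K$-matrix of order $k$* is a matrix

$$\big(-\langle y_i,z_j\rangle\big)_{1\le i,j\le k},\qquad y_i\in K^\circ,\ z_j\in K,$$

whose row sums are at most $1$. We denote by $\nu_k(K)$ the larger of $1$ and the supremum of the traces of these matrices. The *index* of $K$ is $\nu(K):=\nu_\infty(K):=\sup_k\nu_k(K)$.

The entries of a $K$-matrix are nonnegative. Adding null rows and columns shows that $\nu_k(K)$ is nondecreasing in $k$.

**Proposition 2.2.**

(a) *One has $\nu_k(K)\le k$. If $K^\circ$ lies in a subspace of dimension $n\ge1$, then $\nu(K)\le n$.*

(b) *For each linear subspace $L$, one has $\nu_k(\operatorname{cl}(K+L))\le\nu_k(K)$.*

(c) *One has $\nu_k(K_1\times K_2)\le\nu_k(K_1)+\nu_k(K_2)$. If $K_1$ is a subspace, then $\nu_k(K_1\times K_2)=\nu_k(K_2)$.*

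*Proof.* (a) The eigenvalues of a $K$-matrix have modulus at most $1$, so its trace does not exceed its rank. This rank is at most $k$ and at most $n$.

(b) The polar of $\operatorname{cl}(K+L)$ is $K^\circ\cap L^\perp$. Approximate each $z_j$ by $z_j'+l_j$ with $z_j'\in K$ and $l_j\in L$. The $l_j$ do not affect the entries. Given $\varepsilon>0$, a sufficiently good approximation yields a $K$-matrix after division by $1+\varepsilon$.

(c) A $(K_1\times K_2)$-matrix is the sum of a $K_1$-matrix and a $K_2$-matrix. The first summand vanishes when $K_1$ is a subspace. □

**Example 2.1.** *For the orthant $\mathbb R^m_+$ and the cone $\mathbb S^m_+$ of positive semidefinite matrices, $\nu_k=\min(k,m)$. For the Lorentz cone $\{(s,\xi):s\ge\|\xi\|\}$ over any nonzero Hilbert space, $\nu_k=\min(k,2)$.*

The lower bounds hold because the identity matrix of order $m$ (resp., $2$) is a $K$-matrix. To see this, use coordinate vectors, diagonal matrices, or $z_\pm=(1,\pm\xi)$ and $y_\pm=-z_\pm/2$ with $\|\xi\|=1$.

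The upper bound for the orthant follows from Proposition 2.2(a). For the other two cones, put $e:=\sum_jz_j$. If $\beta_j\ge0$ and $\beta_je-z_j\in K$ for each $j$, then the trace is at most $\sum_j\beta_j$.

For $\mathbb S^m_+$, the range of $z_j$ lies in that of $e$. We can therefore take $\beta_j=\operatorname{tr}(e^\dagger z_j)$, where $e^\dagger$ is the pseudoinverse. These numbers sum to $\operatorname{rank}e\le m$.

For the Lorentz cone, if $e$ is a boundary point, then $z_j=\beta_je$ with $\sum_j\beta_j\le1$. Otherwise a linear automorphism of the cone reduces us to $e=(1,0)$. For $z_j=(s_j,\xi_j)$ we then take $\beta_j=2s_j$, and these numbers sum to $2$. □

The index controls the lack of convexity of second-order tangent sets.

**Theorem 2.3.** *Let $S:=T^2_A(C,c,v)$, let $1\le k\le\infty$, and let $\theta$ be a real number with $\theta\ge\nu_k(T_A)$. Then $\theta\operatorname{co}D\subset S$ for each $D\subset S$ of type $k$.*

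*Proof.* Let $p\in\operatorname{co}D$. Grouping the points which lie in the same convex piece, we write $p=\sum_{j=1}^m\lambda_jz_j$ with $m$ finite, $m\le k$, $z_j\in D$, $\lambda_j>0$ and $\sum_j\lambda_j=1$.

Suppose $\theta p\notin S$. By Proposition 2.1, each $z_i$ belongs to $T_A$ and $\theta p-z_i\notin T_A$. Separation gives $y_i\in T_A^\circ$ with

$$-\langle y_i,z_i\rangle>-\theta\langle y_i,p\rangle\ge0 .$$

Since $-\langle y_i,p\rangle\ge-\lambda_i\langle y_i,z_i\rangle>0$, we may normalize $y_i$ so that $-\langle y_i,p\rangle=1$. Then $(-\langle y_i,\lambda_jz_j\rangle)$ is a $T_A$-matrix of order $m$ whose trace exceeds $\theta\sum_i\lambda_i=\theta$. This is a contradiction. □

We will also use a dual counterpart, known in finite dimensions for subsets of a base of the cone [14].

**Lemma 2.4.** *Let $\theta$ be a real number with $\theta\ge\nu(K)$, and let $B\subset K^\circ$ be nonempty, convex and weak\* compact. Then there exists $\bar y\in B$ with $\theta\bar y-B\subset K^\circ$.*

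*Proof.* For $z\in K$ put $\beta(z):=\max_{y\in B}(-\langle y,z\rangle)$. We need $\bar y\in B$ such that $-\theta\langle\bar y,z\rangle\ge\beta(z)$ for all $z\in K$.

If there is none, then by compactness finitely many of these inequalities, say those for $z_1,\dots,z_m$, have no common solution in $B$. The compact convex set

$$\big\{\big(-\theta\langle y,z_j\rangle-\beta(z_j)\big)_j:\ y\in B\big\}$$

is then strictly separated from $\mathbb R^m_+$ by a vector $\lambda\in\mathbb R^m_+$. Replace $z_j$ by $\lambda_jz_j$ and set $e:=\sum_jz_j$. We obtain $\theta\beta(e)<\sum_j\beta(z_j)$.

As $\beta(e)\ge\beta(z_j)\ge0$ for each $j$, we have $\beta(e)>0$. Let $y_i\in B$ attain $\beta(z_i)$. Then $(-\langle y_i,z_j\rangle/\beta(e))$ is a $K$-matrix with trace greater than $\theta$, a contradiction. □

## 3. Optimality conditions

We return to $(\mathcal M)$, fix $x\in F$, and put $c:=g(x)$ and $A:=g'(x)$. The multiplier set and the Hessian form of the Lagrangian are

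$$M(x):=\{y\in N(C,c):f'(x)+y\circ A=0\},\qquad Q_y(v):=f''(x)vv+\langle y,g''(x)vv\rangle .$$

A vector $v$ is *critical* if $f'(x)v=0$ and $Av\in T(C,c)$. Let $A_0$ be the restriction of $A$ to $\ker f'(x)$. For critical $v$ we set

$$S(v):=T^2_{A_0}(C,c,v),\qquad T_v:=T(T(C,c),Av),\qquad H:=\operatorname{cl}\big(T(C,c)+A(\ker f'(x))\big).$$

The cone $H$ does not depend on $v$. The definitions and Proposition 2.1 give

$$T^2(C,c,Av)\subset S(v)\subset H,\qquad M(x)\subset H^\circ\subset T_v^\circ\subset N(C,c).\tag{2}$$

**Proposition 3.1.** *For each critical $v$, one has $\nu_k(H)\le\nu_k(T_v)\le\nu_k(T(C,c))$. If $M(x)$ is nonempty and finite dimensional, then $\nu(H)\le1+\dim M(x)$.*

*Proof.* We have $T_v=\operatorname{cl}(T(C,c)+\mathbb RAv)$ and $H=\operatorname{cl}(T_v+A(\ker f'(x)))$. The first assertion thus follows from Proposition 2.2(b).

Let $y'\in H^\circ$. Then $y'\circ A$ vanishes on $\ker f'(x)$, so $y'\circ A=sf'(x)$ for some real $s$. For $y\in M(x)$ and $q>\max(s,0)$ we get $(y'+qy)/(q-s)\in M(x)$. Hence $H^\circ$ lies in the span of $M(x)$, and Proposition 2.2(a) applies. □

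**Example 3.1.** If $C$ is a Lorentz cone, then $T(C,c)$ is $C$, a half-space or $Z$, so $\nu(H)\le2$. If $C=\mathbb S^n_+$ and $\dim\ker c=m\ge1$, then $T(C,c)$ is the product of a subspace and $\mathbb S^m_+$, so $\nu(H)\le m$. If $C$ is the cone of nonpositive continuous functions on a compact space and $c$ has exactly $m\ge1$ zeros, then $N(C,c)$ has dimension $m$, so again $\nu(H)\le m$. □

We keep the labels of [19] for the following two conditions, now called directional metric subregularity and metric subregularity. In both, $\mu>0$.

**(DMR)** There exists $\rho>0$ such that $d(x+tu,F)\le\mu\,d(g(x+tu),C)$ whenever $0<t<\rho$ and $\|u-v\|\le\rho$.

**(MR)** One has $d(x',F)\le\mu\,d(g(x'),C)$ for all $x'$ near $x$.

Condition (MR) implies (DMR) for each $v$. It holds for some $\mu$ under Robinson's condition $A(X)-\mathbb R_+(C-c)=Z$; see [20]. The additional condition (TR) of [19] is $A(X)-T_v=Z$, and we do not assume it.

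For $\alpha\ge0$ we consider the growth condition

$$(G_\alpha)\qquad f(x')\ge f(x)+\tfrac\alpha2\|x'-x\|^2\quad\text{for all }x'\in F\text{ near }x .$$

Thus $(G_0)$ says that $x$ is a local solution. We put

$$\kappa:=\mu\|f'(x)\|,\qquad M_\kappa:=\{y\in M(x):\|y\|\le\kappa\}.$$

The following duality lemma needs no qualification condition.

**Lemma 3.2.** *Let $D\subset Z$ be nonempty and convex, and let $b\in\mathbb R$. Suppose that*

$$f'(x)w+\kappa\|Aw-h-z\|\ge b\quad\text{for all }w\in X,\ h\in T(C,c),\ z\in D.$$

*Then there exists $y\in M_\kappa$ with $\sigma(y,D)\le-b$.*

*Proof.* For $p\in Z$ let $\psi(p)$ be the infimum of $f'(x)w+\kappa\|Aw-h-z+p\|$ over these $(w,h,z)$. The function $\psi$ is finite, convex and $\kappa$-Lipschitz, and $\psi(0)\ge b$. Let $y$ be a subgradient of $\psi$ at $0$, so that $\|y\|\le\kappa$. Taking $p=h+z-Aw$ gives

$$f'(x)w\ge\psi(p)\ge b+\langle y,h+z-Aw\rangle .$$

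Since $w$ ranges over a vector space and $h$ over a cone, $y\in M(x)$. Taking $w=0$ and $h=0$ gives the conclusion. □

**Proposition 3.3.** *Suppose $(G_\alpha)$ holds, $v$ is critical, and (DMR) holds for $v$. Then for each convex set $D\subset S(v)$, possibly empty, there exists $y\in M_\kappa$ with*

$$Q_y(v)-\alpha\|v\|^2\ge\sigma(y,D).$$

*Proof.* If $D$ is empty, we must show that $M_\kappa\neq\emptyset$. Fix $w\in X$ and $h\in T(C,c)$. Choose $s>0$ with $s\|w\|\le\rho$, and put $u:=v+sw$. Since $C$ is convex and $Av+sh\in T(C,c)$, we have $d(c+t(Av+sh),C)=o(t)$. Therefore

$$d(g(x+tu),C)\le ts\|Aw-h\|+o(t).$$

By (DMR) there are $x_t\in F$ with $\|x_t-x-tu\|\le\mu ts\|Aw-h\|+o(t)$. Thus

$$0\le f(x_t)-f(x)\le ts\big(f'(x)w+\kappa\|Aw-h\|\big)+o(t).$$

Lemma 3.2, applied to the set $\{0\}$ with $b=0$, gives $M_\kappa\ne\emptyset$.

Now let $D$ be nonempty. Take any $z\in S(v)$, with sequences $(t_n)$, $(u_n)$, $(z_n)$ as in Definition 1, so that $f'(x)u_n=0$. For $w\in X$ put

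$$x_n:=x+t_nu_n+\tfrac12t_n^2w,\qquad\delta:=\|Aw+g''(x)vv-z\|.$$

Taylor's formula gives

$$g(x_n)=c+t_nAu_n+\tfrac12t_n^2\big(Aw+g''(x)vv\big)+o(t_n^2),$$

whence $d(g(x_n),C)\le\frac12t_n^2(\delta+o(1))$. Since $u_n+\frac12t_nw\to v$, (DMR) provides points $x_n'=x+t_nu_n+\frac12t_n^2w_n\in F$ with $\limsup\|w_n-w\|\le\mu\delta$. For these points,

$$f(x_n')-f(x)=\tfrac12t_n^2\big(f'(x)w_n+f''(x)vv\big)+o(t_n^2),\qquad t_n^{-1}\|x_n'-x\|\to\|v\|.$$

So $(G_\alpha)$ yields

$$f'(x)w+\kappa\|Aw+g''(x)vv-z\|\ge\alpha\|v\|^2-f''(x)vv .$$

This holds for all $w\in X$ and $z\in S(v)$. By Proposition 2.1, it holds in particular for all $z\in D+T(C,c)$. It remains to apply Lemma 3.2 to the set $D-g''(x)vv$ with $b=\alpha\|v\|^2-f''(x)vv$. □

We can now state the main necessary condition.

**Theorem 3.4.** *Suppose $(G_\alpha)$ holds for some $\alpha\ge0$, $v$ is critical, and (DMR) holds for $v$. Let $1\le k\le\infty$, and let $\theta$ be a real number with $\theta\ge\nu_k(H)$. Then for each $D\subset S(v)$ of type $k$ there exists $y\in M(x)$ such that $\|y\|\le\mu\|f'(x)\|$ and*

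$$f''(x)vv+\langle y,g''(x)vv\rangle-\alpha\|v\|^2\ \ge\ \theta\,\sigma(y,D).\tag{3}$$

*Each of the numbers $k$, $\nu_k(T_v)$ and $1+\dim M(x)$ is an admissible value of $\theta$ when it is finite. In particular, if $\nu(H)<\infty$, then (3) holds with $D=S(v)$ and $\theta=\nu(H)$.*

*Proof.* By Theorem 2.3, the convex set $\theta\operatorname{co}D$ is contained in $S(v)$. Its support function is $\theta\sigma(\cdot,D)$, so Proposition 3.3 gives (3). The admissible values come from Propositions 2.2(a) and 3.1. □

Let us put this in the form used in [19]. The cone $\widehat T^2(C,c,\zeta)$ consists of the $(z,r)\in Z\times\mathbb R_+$ for which there exist $(t_n)\to0_+$, $(z_n)\to z$ and positive numbers $(r_n)\to r$ with $(t_n/r_n)\to0$ and

$$c+t_n\zeta+\tfrac12r_n^{-1}t_n^2z_n\in C .$$

**Corollary 3.5.** *Let $x$ be a local solution, let $v$ be critical, and suppose (DMR) holds for $v$. Let $\widehat Q\subset\widehat T^2(C,c,Av)$ be a union of at most $k$ convex cones, or an arbitrary subset if $k=\infty$. For each real $\theta\ge\nu_k(H)$ there exists $y\in N(T(C,c),Av)$ with $\|y\|\le\mu\|f'(x)\|$ such that*

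$$f'(x)+y\circ g'(x)=0,\qquad rQ_y(v)\ge\theta\langle y,z\rangle\quad\text{for all }(z,r)\in\widehat Q .$$

*Proof.* The set $D:=\{z/r:(z,r)\in\widehat Q,\ r>0\}$ is of type $k$ and lies in $T^2(C,c,Av)$. Let $y$ be given by Theorem 3.4. By (2), $y\in T_v^\circ=N(T(C,c),Av)$. The inequality for $r>0$ follows from (3). If $r=0$, the vectors $z_n$ above belong to $\mathbb R_+(T(C,c)-Av)$, so $z\in T_v$ and $\langle y,z\rangle\le0$. □

For $k=1$ one can take $\theta=1$, which gives the conclusions of [19, Theorems 4.3 and 4.4].

Since $H$ does not depend on $v$, the multiplier can also be made independent of the direction.

**Theorem 3.6.** *Let $x$ be a local solution at which (MR) holds, and suppose $\theta$ is a real number with $\theta\ge\nu(H)$. Then there exists $\bar y\in M_\kappa$ with the following property. Whenever $(G_\alpha)$ holds, $v$ is critical, and $b\in\mathbb R$ satisfies $Q_y(v)\ge b$ for all $y\in M(x)$, one has*

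$$\theta\big(Q_{\bar y}(v)-\sigma(\bar y,S(v))\big)\ge\alpha\|v\|^2+(\theta-1)b .\tag{4}$$

*In particular, if $g''(x)=0$, then*

$$f''(x)vv\ge\theta\,\sigma(\bar y,S(v))\quad\text{for every critical }v.\tag{5}$$

*Proof.* The set $M_\kappa\subset H^\circ$ is convex and weak\* compact. It is nonempty by Proposition 3.3 with $v=0$. Lemma 2.4 gives $\bar y\in M_\kappa$ with $\theta\bar y-M_\kappa\subset H^\circ$.

Let $\alpha$, $v$, $b$ be as stated, and let $z\in S(v)$. Proposition 3.3 provides $y\in M_\kappa$ with

$$Q_y(v)-\langle y,z\rangle\ge\alpha\|v\|^2.$$

Put $y':=\theta\bar y-y\in H^\circ$. Then $y'\circ A=-(\theta-1)f'(x)$, so $(y'+\varepsilon\bar y)/(\theta-1+\varepsilon)\in M(x)$ for each $\varepsilon>0$. We apply the bound $b$ to this multiplier, multiply by $\theta-1+\varepsilon$, and let $\varepsilon\to0$. Since $\langle y',z\rangle\le0$ by (2), we obtain

$$(\theta-1)f''(x)vv+\langle y',g''(x)vv\rangle-\langle y',z\rangle\ge(\theta-1)b .$$

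Adding the last two displayed inequalities and taking the infimum over $z$ gives (4). For (5), take $\alpha=0$ and $b=f''(x)vv$. □

The matching sufficient condition is essentially that of [18] and [19, Proposition 5.1]. We include a proof because our tangent set is slightly different.

**Proposition 3.7.** *Let $X$ be finite dimensional, let $M(x)\neq\emptyset$, and let $\alpha\ge0$. Suppose that for each critical $v\ne0$ there exists $y\in M(x)$ with $Q_y(v)-\alpha\|v\|^2>\sigma(y,S(v))$. Then $(G_{\alpha'})$ holds for some $\alpha'>\alpha$.*

*Proof.* Otherwise there are $x_n=x+t_nu_n\in F$ with $(t_n)\to0_+$, $\|u_n\|=1$, $(u_n)\to v$ and $f(x_n)-f(x)\le\frac12t_n^2(\alpha+o(1))$. Write

$$g(x_n)=c+t_nAu_n+\tfrac12t_n^2z_n,\qquad s_n:=2t_n^{-1}f'(x)u_n .$$

Taylor's formula gives $(z_n)\to g''(x)vv$ and $\limsup s_n\le\alpha-f''(x)vv$. For $y\in M(x)$, the inequality $\langle y,g(x_n)-c\rangle\le0$ reads $s_n\ge\langle y,z_n\rangle$. So $(s_n)$ is bounded, and we may assume that it converges. It follows that $v$ is critical.

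Choose a convergent sequence $(w_n)\to w$ with $f'(x)w_n=s_n$, taking $w_n=0$ if $f'(x)=0$. Then $u_n-\frac12t_nw_n\in\ker f'(x)$, which shows that $z:=g''(x)vv+Aw\in S(v)$. Every $y\in M(x)$ now satisfies

$$Q_y(v)-\langle y,z\rangle=f''(x)vv+f'(x)w\le\alpha,$$

contrary to the assumption. □

Apart from strictness, the necessary and the sufficient inequalities differ only by the factor $\nu(H)$. In the following case this factor does not affect the sign, and one fixed multiplier decides quadratic growth.

**Corollary 3.8.** *In the setting of Theorem 3.6, let $X$ be finite dimensional. Suppose $Q_y(v)\ge0$ for all $y\in M(x)$ and all critical $v$, as happens when $f$ is convex and $g$ is affine. Put*

$$\alpha^*:=\sup\{\alpha\ge0:(G_\alpha)\text{ holds}\},\qquad\gamma:=\inf\{Q_{\bar y}(v)-\sigma(\bar y,S(v)):v\text{ critical},\ \|v\|=1\}.$$

*Then $\gamma\le\alpha^*\le\theta\gamma$.*

*Proof.* We have $\alpha^*\ge0$, and Proposition 3.7 applies to each $\alpha\in[0,\gamma)$. This gives the first inequality. The second follows from (4) with $b=0$. □

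## 4. Sharpness of the conditions

Our construction uses convex functions which are active at different scales. For $n\ge0$ put

$$\tau_n:=2^{-n^2},\qquad t_n:=\sqrt{\tau_n\tau_{n+1}},\qquad\varepsilon_n:=2\tau_{n+1}/t_n,$$

so that $(\varepsilon_n)\to0$. Let $I$ be a finite or countable set, and let $n\mapsto i(n)\in I$ take each value infinitely often. Define

$$P_i:=\{0\}\cup\bigcup_{i(n)=i}[\tau_{n+1},\tau_n],\qquad\varphi_i(a):=\sup_{\tau\in P_i}\big(\tau a-\tfrac12\tau^2\big).$$

The sets $P_i$ cover $[0,1]$, and the functions $\varphi_i$ are convex and continuous. Moreover,

$$0\le\varphi_i(a)\le\tfrac12a^2,\qquad\varphi_i(a)=\tfrac12a^2\ \text{ for }a\in P_i,\tag{6}$$

$$\varphi_j(t_n)\le\tfrac12\varepsilon_nt_n^2\quad\text{for }n\ge1,\ j\ne i(n).\tag{7}$$

To check (7), let $\tau\in P_j$. Either $\tau\le\tau_{n+1}$, and then $\tau t_n\le\frac12\varepsilon_nt_n^2$, or $\tau\ge\tau_n\ge2t_n$, and then $\tau t_n-\frac12\tau^2\le0$.

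If $Av=0$, the set $T^2(C,c,Av)=T(C,c)$ is convex. If $Av\ne0$, the cone $T_v$ contains the line $\mathbb RAv$. Up to an isomorphism it is then of the form $\mathbb R\times K$, and $\nu_k(T_v)=\nu_k(K)$. The next theorem treats every such cone.

**Theorem 4.1.** *Let $K$ be a closed convex cone in a Banach space $Z_0$, let $1\le k\le\infty$, and let $1\le\theta<\nu_k(K)$. There exist a problem $(\mathcal M)$ with $Z=\mathbb R\times Z_0$, $g$ linear and $f$ quadratic, and a critical vector $v$ at $x=0$, such that:*

(a) *$0$ is a global solution and Robinson's condition holds;*

(b) *$T_v=\mathbb R\times K$, and $T^2:=T^2(C,0,Av)$ is of type $k$;*

(c) *$Q_y(v)<\theta\,\sigma(y,T^2)$ for every $y\in M(0)$.*

*Proof.* *Choice of the data.* Take a $K$-matrix $(-\langle y_i,z_j\rangle)$ of finite order $m\le k$ with trace greater than $\theta$. Delete the indices whose diagonal entry vanishes. Put $\ell_i:=-y_i$ and $\Lambda:=(\ell_1,\dots,\ell_m):Z_0\to\mathbb R^m$.

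Let $E$ be the span of $\Lambda(K)$. Composing $\Lambda$ with a linear projection onto $E$ does not change it on $K$, so we may assume $\Lambda(Z_0)=E$. Choose $z_0\in K$ such that $\Lambda z_0$ is interior to $\Lambda(K)$ in $E$. Add a small positive multiple of $z_0$ to $z_1$, set $e:=\sum_{j=1}^mz_j$, and replace $\ell_i$ by $\ell_i/\ell_i(e)$. If the multiple is small enough, we have

$$\ell_i\ge0\text{ on }K,\qquad\ell_i(e)=1,\qquad\ell_i(z_i)>0,\qquad\sum_i\ell_i(z_i)>\theta .\tag{8}$$

Let $W:=\ker\Lambda$. The point $\Lambda e$ is interior to $\Lambda(K)$ in $\Lambda(Z_0)$. Hence each $z\in Z_0$ satisfies $se-z\in K+W$ for large $s$, and so

$$\mathbb Re+W-K=Z_0.\tag{9}$$

*The problem.* With $I=\{1,\dots,m\}$, let

$$C:=\{(a,z)\in[0,1]\times K:\ \ell_i(z)\ge\varphi_i(a)\text{ for all }i\in I\}.$$

This set is closed and convex. On $X:=\mathbb R\times\mathbb R\times W$ define

$$g(a,s,w):=(a,se+w),\qquad f(a,s,w):=s-\tfrac12a^2,\qquad v:=(1,0,0).$$

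A feasible point satisfies $s\ge\max_i\varphi_i(a)=\frac12a^2$ by (6), so $0$ is a global solution. Since $\{0\}\times K\subset C$, relation (9) gives Robinson's condition. This proves (a).

*The tangent sets.* The set $C$ lies in $\mathbb R_+\times K$. It contains $\{0\}\times K$ and the points $(a,\frac12a^2e)$ for $a\in[0,1]$. Hence $T(C,0)=\mathbb R_+\times K$, the vector $v$ is critical, and $T_v=\mathbb R\times K$. We claim that

$$T^2=\mathbb R\times\bigcup_{i=1}^m\{z\in K:\ell_i(z)\ge1\}.\tag{10}$$

Consider a sequence in $C$ defining an element $(a',z)$ of $T^2$. Infinitely many of its first coordinates lie in the same set $P_i$. Then (6) gives $\ell_i(z)\ge1$ in the limit, and clearly $z\in K$.

Conversely, let $z\in K$ with $\ell_i(z)\ge1$. By (6) and (7),

$$\big(t_n,\ \tfrac12t_n^2(z+\varepsilon_ne)\big)\in C\quad\text{whenever }n\ge1,\ i(n)=i.\tag{11}$$

So $(0,z)\in T^2$, and Proposition 2.1 gives $\mathbb R\times\{z\}\subset T^2$. This proves (10) and (b).

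*The multipliers.* Each $y\in M(0)$ has the form $(0,-\ell)$ with $\ell\ge0$ on $K$ and $\ell(e)=1$, and it satisfies $Q_y(v)=-1$. Suppose $-1\ge\theta\sigma(y,T^2)$. By (10), the points $(0,z_i/\ell_i(z_i))$ belong to $T^2$, so $\theta\ell(z_i)\ge\ell_i(z_i)$ for each $i$. Summing gives $\theta=\theta\ell(e)\ge\sum_i\ell_i(z_i)$, which contradicts (8). □

Theorems 3.4 and 4.1 together show that $\nu_k(K)$ is exactly the best factor for the class of problems with $T_v=\mathbb R\times K$.

For $K=\mathbb R^m_+$ one can use the coordinate vectors and functionals. Then $X=\mathbb R^2$, the set $M(0)$ is a simplex of dimension $m-1$, and no factor below $m$ works. So the bounds $k$ and $1+\dim M(x)$ are attained as well.

**Example 4.1.** *When the index is infinite, a single problem may defeat every factor.* Use the same $C$, $f$, $g$ with $Z_0=\ell^\infty$, $K$ its positive cone, $I=\mathbb N$, $\ell_i$ the coordinate functionals, $e=(1,1,\dots)$ and $W=\{0\}$. Assertion (a) holds as before.

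By (11), $(0,e_i)\in T^2$ for each unit coordinate vector $e_i$. A multiplier $y=(0,-\ell)$ satisfies $\sum_i\ell(e_i)\le\ell(e)=1$, so $\ell(e_i)\to0$. Thus $\sigma(y,T^2)=0$, whereas $Q_y(v)=-1$.

This example also explains our use of norm convergence. Along a subsequence with $i(n)\to\infty$, the vectors $e_{i(n)}+\varepsilon_ne$ converge weakly to $0$. If $\widehat T^2$ is defined by weak convergence, as in [19, Definition 1], it therefore contains $(z,r)=(0,1)$. The conclusion of [19, Theorem 4.3] would then read $-1\ge0$. The proof of [19, Proposition 4.1], on which that theorem rests, does use norm convergence. □

Since $g$ is linear in Theorem 4.1, the factor in (5) is sharp too. There it is needed even for linear matrix inequalities.

**Example 4.2.** Let $X=\mathbb R\times\mathbb R^m$, $C=\mathbb S^{m+1}_+$, and

$$f(s,\xi)=s-\|\xi\|^2,\qquad g(s,\xi)=\begin{pmatrix}1&\xi^{\mathsf T}\\ \xi&sI_m\end{pmatrix}.$$

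Feasibility means $s\ge\|\xi\|^2$, so $0$ is a global solution. Slater's condition holds, and $\nu(H)\le m$ by Example 3.1.

The multipliers are the matrices $-\operatorname{diag}(0,Y)$ with $Y\succeq0$ and $\operatorname{tr}Y=1$. Each $v=(0,\xi)$ is critical. Since $(1,t\xi)(1,t\xi)^{\mathsf T}\in C$, we have $\operatorname{diag}(0,2\xi\xi^{\mathsf T})\in S(v)$. So (5) requires $\theta\,\xi^{\mathsf T}Y\xi\ge\|\xi\|^2$ for all $\xi$. Taking traces gives $\theta\ge m$. □

## 5. Comparisons with other works

**Conditions for convex subsets.** The necessary conditions of [3], [6], [19] and [4, Theorem 3.45] correspond to $k=1$. They assume Robinson's condition, or (DMR) together with (TR). Proposition 3.3 avoids (TR) by exact penalization, a standard device (see [5], [12]). In finite dimensions, conditions under subregularity alone are found in [8], [15] and [17].

The use of compound tangent sets comes from [18]; see also [7]. It does add information. Take $C=\{(a,b,s):b\ge|a|^{3/2},\ s\ge0\}$, $g$ the identity, $f=s-a^2$, $x=0$ and $v=(1,0,0)$. The usual second-order tangent set is empty, but $u_n=(1,t_n^{1/2},0)$ shows that $0\in S(v)$. So (3) rejects the origin.

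What is new here is the passage to nonconvex sets $D$ and to all directions, with the exact constants. Inequality (3) is deduced from the family of conditions in Proposition 3.3, so it does not reject more points than that whole family. It replaces the family by one inequality, and section 4 shows that the resulting loss is unavoidable. The two known cases with $\theta=1$, a convex tangent set and a unique multiplier, are the cases $k=1$ and $\dim M(x)=0$ of Theorem 3.4.

**The lower generalized support function.** The closest condition with one multiplier is that of Gfrerer, Ye and Zhou [8, Theorem 2], complemented in [17]. It is finite dimensional, but it allows $C$ to be nonconvex, which we do not. It asserts that some multiplier satisfies $Q_y(v)\ge\hat\sigma(y)$, where

$$\hat\sigma(y):=\liminf_{y'\to y}\ \inf\{\langle y',z\rangle:\ y'\text{ is a Fréchet normal to }T^2\text{ at }z\}.$$

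Theorem 3.4 can reject points which pass this test. With $I=\{1,2\}$ in section 4, let

$$C=\{(a,z_1,z_2):0\le a\le1,\ z_1\ge\varphi_2(a),\ z_2\ge\max(3\varphi_1(a),\varphi_2(a))\},$$

and take $g(a,s)=(a,s,s)$, $f(a,s)=s-\frac32a^2$, $x=0$ and $v=(1,0)$. Robinson's condition holds, and the argument for (10) gives

$$T^2=\mathbb R\times\Big(\big((0,3)+\mathbb R^2_+\big)\cup\big((1,1)+\mathbb R^2_+\big)\Big).$$

The multipliers are $y=-(0,\lambda,1-\lambda)$ with $0\le\lambda\le1$, and $Q_y(v)=-3$. The multiplier $y=(0,0,-1)$ is a Fréchet normal to $T^2$ at $(0,0,3)$. So $\hat\sigma(y)\le-3$, and the test of [8, Theorem 2] is passed. On the other hand, $(0,1,1)\in T^2$ gives $\sigma(y,T^2)\ge-1$ for every multiplier. Hence (3) fails with $\alpha=0$ and $\theta=1+\dim M(0)=2$, and $0$ is not a local solution.

**One multiplier for all directions.** In nonlinear programming, the Mangasarian–Fromovitz condition does not ensure that one multiplier serves all critical directions. Positive results rely on rank assumptions; see [1], [10] and their references. Theorem 3.6 makes no such assumption and gives the weaker inequality (4). Trading exactness for one multiplier and a constant factor is also the idea of the approximate S-lemma of Nemirovski, Roos and Terlaky [16], which concerns finitely many quadratic constraints and has a logarithmic factor.

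**The index.** Traces of stochastic matrices associated with a cone have been studied in another field. Let $K$ be a pointed solid cone of finite dimension at least two, and fix $e\in\operatorname{int}K$. The supremum of the traces of the $K$-matrices with $\sum_jz_j=e$ is the *information storability* of the base $\{y\in K^\circ:\langle y,e\rangle=-1\}$. It was introduced by Matsumoto and Kimura [14], and a version with fixed order appears in [11].

By [14, Theorem 1], this quantity equals one plus the Minkowski measure of asymmetry of the base. For such cones, $\nu(K)-1$ is therefore the supremum of the asymmetries of the bases of $K^\circ$. The dimension bound in Proposition 2.2(a) corresponds to the classical Minkowski–Radon inequality (see [9]), and the finite dimensional indices in Example 2.1 agree with the values in [14]. We claim no novelty for these facts about cones. Their role in second-order tangent sets and multiplier rules does not seem to have been noticed.

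## References

[1] R. Andreani, G. Haeser, M. da Rosa, and T. P. Silveira, *Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming*, preprint, arXiv:2612.11373, 2026.

[2] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, and J. Zhou, *Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems*, SIAM J. Optim., 33 (2023), pp. 2625–2653.

[3] J. F. Bonnans, R. Cominetti, and A. Shapiro, *Second order optimality conditions based on parabolic second order tangent sets*, SIAM J. Optim., 9 (1999), pp. 466–492.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] J. V. Burke, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim., 29 (1991), pp. 968–998.

[6] R. Cominetti, *Metric regularity, tangent sets, and second-order optimality conditions*, Appl. Math. Optim., 21 (1990), pp. 265–287.

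[7] H. Gfrerer, *Second-order optimality conditions for scalar and vector optimization problems in Banach spaces*, SIAM J. Control Optim., 45 (2006), pp. 972–997.

[8] H. Gfrerer, J. J. Ye, and J. Zhou, *Second-order optimality conditions for nonconvex set-constrained optimization problems*, Math. Oper. Res., 47 (2022), pp. 2344–2365; arXiv:1911.04076.

[9] B. Grünbaum, *Measures of symmetry for convex sets*, in Convexity, Proc. Sympos. Pure Math. 7, AMS, Providence, RI, 1963, pp. 233–270.

[10] G. Haeser, *An extension of Yuan's lemma and its applications in optimization*, J. Optim. Theory Appl., 174 (2017), pp. 641–649.

[11] T. Heinosaari, L. Leppäjärvi, and M. Plávala, *Encoding and decoding of information in general probabilistic theories*, arXiv:2311.17522, 2023.

[12] A. D. Ioffe, *Necessary and sufficient conditions for a local minimum 3: Second order conditions and augmented duality*, SIAM J. Control Optim., 17 (1979), pp. 266–288.

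[13] H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming, 41 (1988), pp. 73–96.

[14] K. Matsumoto and G. Kimura, *Information storing yields a point-asymmetry of state space in general probabilistic theories*, arXiv:1802.01162, 2018.

[15] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc., 374 (2021), pp. 1711–1763.

[16] A. Nemirovski, C. Roos, and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Programming, 86 (1999), pp. 463–473.

[17] W. Ouyang, J. J. Ye, and B. Zhang, *New second-order optimality conditions for directional optimality of a general set-constrained optimization problem*, arXiv:2404.17696, 2024.

[18] J.-P. Penot, *Optimality conditions in mathematical programming and composite optimization*, Math. Programming, 67 (1994), pp. 225–245.

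[19] J.-P. Penot, *Second-order conditions for optimization problems with constraints*, SIAM J. Control Optim., 37 (1998), pp. 303–318.

[20] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.
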